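# LOCAL CONVERGENCE OF THE NEWTON–GMRES ALGORITHM FROM A SINGLE ESTIMATE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a simpler proof of the local convergence theorem of Choquet and Erhel. The theorem concerns Newton iterations near a root at which the Jacobian is non-singular and locally Lipschitz continuous, with errors in the Jacobian, the right-hand side and the linear solve that are suitably bounded by the non-linear residual. The proof rests on one inequality along the segment joining the root to the current iterate. Its value at the root shows that the step is defined, and its mean value gives the contraction. The assumptions, the ball of convergence and the rate are exactly those of the original theorem, and no auxiliary lemma is used.

KEY WORDS  inexact Newton method; perturbed Jacobian; local convergence; matrix-free GMRES

## 1. INTRODUCTION

Large non-linear systems are often solved by Newton iterations in which the linear equations are treated iteratively and the Jacobian is never formed. Dembo, Eisenstat and Steihaug [1] analysed the effect of inexact linear solves, and Brown [2] added finite difference approximations of the matrix–vector products. Choquet and Erhel [3] allowed for restarts of GMRES, which perturb the right-hand side as well as the matrix. Their main result, Theorem 1 below, gives an explicit ball of convergence and an explicit linear rate. High orders of convergence under such perturbations were later characterized by Cătinaş [4].

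The proof in Reference 3 follows the textbook pattern of References 5 and 6. The Banach perturbation lemma bounds the inverse of the matrix. A second lemma bounds the Taylor remainder, and the error in the Jacobian is then estimated again as a separate term. Reference 7 uses the same ingredients under a majorant condition. Shorter arguments are known when a uniform bound on the inverse Jacobian is assumed (see Reference 8, which credits Mysovskii for the simplest one), but Theorem 1 makes no such assumption.

Here we compare the perturbed matrix with the Jacobian at every point between the root and the iterate. The resulting inequality serves both halves of the proof, so the Taylor remainder and the separate Jacobian error term disappear. The tools are classical. Writing the Newton error as an integral along this segment is standard (see Lemma 2 of Reference 8 and, for approximate Jacobians, Chapter 8 of Reference 9). Our non-singularity step is the usual one-line argument behind the perturbation lemma in finite dimension. The contribution is to draw both steps from one estimate with no loss in the constants. The original proof is not long, so the gain is modest, but we know of no simpler proof of the full statement.

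Section 2 derives the perturbed iteration from the algorithm and is not needed for the proof of Theorem 1. Section 3 contains that proof, a comparison with the earlier one and two consequences. Section 4 concludes.

Vector norms are Euclidean and matrix norms are the induced ones. We write $N(u_*,\alpha)$ for the open ball with centre $u_*$ and radius $\alpha$.

## 2. NUMERICAL METHOD

Let $J(u)$ be the Jacobian of $F$, and put $F_i=F(u_i)$ and $J_i=J(u_i)$. The algorithm Newton–MF-GMRES of Reference 3 sets $u_{i+1}=u_i+\delta_i$, where $\delta_i$ is obtained by applying restarted GMRES [10] to $J_i\delta=-F_i$. Products with $J_i$ are approximate, and all other operations are taken to be exact.

Consider the last GMRES cycle at step $i$. It starts from a guess $d$ and builds $V=(v_1,\dots,v_k)$ with orthonormal columns. Denote the computed products by $J_id+\sigma_0$ and $J_iv_l+\sigma_l$, and put $\Sigma=(\sigma_1,\dots,\sigma_k)$ and $V_+=(V,v_{k+1})$. By construction,

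$$
\beta v_1=-F_i-J_id-\sigma_0,\qquad J_iV+\Sigma=V_+\bar H,\qquad \delta_i=d+Vy. \tag{1}
$$

Here $\beta$ is the norm of the computed initial residual, $\bar H$ is the $(k+1)\times k$ Hessenberg matrix, and $y$ minimizes $\|\beta e_1-\bar Hy\|$. The solver stops when this minimum $\rho$ is below $\xi\|F_i\|$. If the last row of $\bar H$ vanishes, we take $v_{k+1}=0$. If $\beta=0$, the cycle is empty and $\delta_i=d$, $\rho=0$.

The following identity is obtained in Reference 3, following Reference 2, by an induction that compares two runs of GMRES. It can be read directly from the inexact Arnoldi relation in (1), as is customary for inexact Krylov methods [11].

*Proposition 1*

Let $\tilde J_i=J_i+\Sigma V^{\mathrm T}$ and $\tilde F_i=F_i+\sigma_0-\Sigma V^{\mathrm T}d$. There is a vector $r_i$ with $\|r_i\|=\rho$ such that

$$
\tilde J_i\delta_i=-(\tilde F_i+r_i).
$$

*Proof.* For an empty cycle take $r_i=0$. Otherwise take $r_i=V_+(\beta e_1-\bar Hy)$, which has norm $\rho$. By (1), $r_i=-F_i-\sigma_0-J_i\delta_i-\Sigma y$. Now substitute $y=V^{\mathrm T}(\delta_i-d)$. □

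## 3. CONVERGENCE ANALYSIS

### 3.1. Local convergence

In this subsection $\tilde J_i$, $\tilde F_i$ and $r_i$ are arbitrary, subject only to the stated bounds.

*Theorem 1 (Choquet and Erhel [3])*

Let $F$ be a continuously differentiable map from an open convex set $D\subset\mathbb R^n$ to $\mathbb R^n$. Let $0<\alpha<1$ and $N=N(u_*,\alpha)\subset D$. Suppose that $F(u_*)=0$, that $J(u_*)$ is non-singular and that $J$ is Lipschitz continuous on $N$ with constant $\gamma$. Put $M_1=\|J(u_*)^{-1}\|$ and $M=\sup_{u\in N}\|J(u)\|$, and suppose that

$$
M_1(\gamma+M)\alpha\leqslant\tfrac12,\qquad M_1(\gamma+6M)\alpha<1. \tag{2}
$$

Consider the iteration $u_{i+1}=u_i-\tilde J_i^{-1}(\tilde F_i+r_i)$, where

(A1) $\|\tilde J_i-J_i\|\leqslant\|F_i\|$,

(A2) $\|\tilde F_i-F_i\|\leqslant\alpha\|F_i\|$,

(A3) $\|r_i\|\leqslant\alpha\|F_i\|$.

For every $u_0\in N$, the iterates are well defined and converge to $u_*$, with

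$$
\|u_{i+1}-u_*\|\leqslant M_1(\gamma+6M)\alpha\,\|u_i-u_*\|.
$$

*Proof.* Let $u_i\in N$, $w=u_i-u_*$ and $K_t=J(u_*+tw)$ for $0\leqslant t\leqslant1$. Then $F_i=\int_0^1K_tw\,dt$, so $\|F_i\|\leqslant M\|w\|\leqslant M\alpha$. Since $K_1=J_i$, (A1) and the Lipschitz condition give

$$
\|\tilde J_i-K_t\|\leqslant[M+(1-t)\gamma]\alpha. \tag{3}
$$

At $t=0$ this bound is at most $1/(2M_1)$, so every vector $z$ satisfies

$$
\|z\|\leqslant M_1\|K_0z\|\leqslant M_1\|\tilde J_iz\|+\tfrac12\|z\|. \tag{4}
$$

Thus $\tilde J_i$ is non-singular. Take $z=u_{i+1}-u_*$, for which $\tilde J_iz=\tilde J_iw-\tilde F_i-r_i$. By (4), the mean of (3), (A2) and (A3),

$$
\|z\|\leqslant2M_1\left\|\int_0^1(\tilde J_i-K_t)w\,dt+(F_i-\tilde F_i)-r_i\right\|
\leqslant2M_1\left(M+\frac\gamma2+M+M\right)\alpha\|w\|. \tag{5}
$$

The factor of $\|w\|$ is $M_1(\gamma+6M)\alpha<1$. Hence $u_{i+1}\in N$, and the theorem follows by induction. □

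### 3.2. Comparison with the earlier proof

Table I records what each argument uses. The proof in Reference 3 must be supplemented by the proofs of its auxiliary results to become self-contained. The proof above needs only the fundamental theorem of calculus, norm inequalities and the invertibility of an injective square matrix.

Table I. Ingredients of the two proofs

| | Reference 3 | Section 3.1 |
|---|---|---|
| Results invoked | mean value inequality, Banach lemma, Taylor remainder lemma | the formula $F_i=\int_0^1K_tw\,dt$ |
| Uses of the Lipschitz condition | two | one |
| Uses of (A1) | two | one |
| Terms in the error decomposition | four | three |

*Remark 1*

The dependence on $t$ in (3) cannot be discarded. Take the classical example (see Remark 2 of Reference 7)

$$
F(u)=u-\tfrac12\gamma u|u|,\qquad n=1,\qquad u_*=0,
$$

with $0<\alpha<\frac1{10}$ and $\gamma\alpha=\frac12-\alpha$. Then $M_1=M=1$, condition (2) holds and the theorem gives the factor $\frac12+5\alpha$. Using the maximum of (3) instead of its mean would give $1+4\alpha$, which is not a contraction.

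The exact Newton step multiplies $|u|$ by $\gamma|u|/(2-2\gamma|u|)$, which tends to $(\frac12-\alpha)/(1+2\alpha)$ as $|u|\to\alpha$. This value and $\frac12+5\alpha$ both tend to $\frac12$ as $\alpha\to0$. The rate in Theorem 1 therefore cannot be multiplied by a universal constant smaller than one.

### 3.3. Consequences

If the constant in (4) is not rounded up to $\frac12$, one smallness condition suffices.

*Corollary 1*

In Theorem 1, replace (2) by

$$
M_1\left(\tfrac32\gamma+4M\right)\alpha<1 \tag{6}
$$

and keep the other assumptions. For every $u_0\in N$, the iterates are well defined and $\|u_{i+1}-u_*\|\leqslant q\|u_i-u_*\|$, where

$$
q=\frac{M_1(\frac12\gamma+3M)\alpha}{1-M_1(\gamma+M)\alpha}<1.
$$

Moreover, (2) implies both (6) and $q\leqslant M_1(\gamma+6M)\alpha$.

*Proof.* Put $\theta=M_1(\gamma+M)\alpha$. Condition (6) gives $\theta<1$ and $q<1$. The proof of Theorem 1 applies with $\theta$ in place of $\frac12$ in (4), and hence with $M_1/(1-\theta)$ in place of $2M_1$ in (5). The last assertion follows from $\frac32\gamma+4M=(\gamma+M)+\frac12(\gamma+6M)$ and from $\theta\leqslant\frac12$. □

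We also recover the application made in Reference 3, with the tolerances written out.

*Corollary 2*

Let $F$, $u_*$ and $\alpha$ be as in Theorem 1, and start Newton–MF-GMRES from $u_0\in N$ with $\xi\leqslant\alpha$. Suppose that, at each step with $F_i\neq0$, the linear solver meets its stopping test and its last cycle satisfies

$$
\|\Sigma\|\leqslant\|F_i\|,\qquad \|\sigma_0\|+\|\Sigma\|\,\|d\|\leqslant\alpha\|F_i\|.
$$

Take $\delta_i=0$ if $F_i=0$. Then the iterates converge to $u_*$ at the rate given in Theorem 1.

*Proof.* If $F_i\neq0$, the quantities in Proposition 1 satisfy (A1)–(A3), because $\|V^{\mathrm T}\|\leqslant1$ and $\rho\leqslant\xi\|F_i\|$. If $F_i=0$, take $\tilde J_i=J_i$ and $\tilde F_i=r_i=0$. In both cases $\tilde J_i\delta_i=-(\tilde F_i+r_i)$. By (4), $\tilde J_i$ is non-singular whenever $u_i\in N$, so the iterates are those of Theorem 1. □

## 4. CONCLUSIONS

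The theorem of Choquet and Erhel follows, with its original assumptions and constants, from inequality (3), evaluated once at $t=0$ and averaged once over $[0,1]$. The same lines merge its two smallness conditions into a single weaker one. The application to restarted matrix-free GMRES needs only one further algebraic identity, provided that the linear solver reaches its tolerance and the errors in the products decrease with the non-linear residual.

## REFERENCES

1. R. S. Dembo, S. C. Eisenstat and T. Steihaug, 'Inexact Newton methods', *SIAM J. Numer. Anal.*, **19**, 400–408 (1982).
2. P. N. Brown, 'A local convergence theory for combined inexact-Newton/finite-difference projection methods', *SIAM J. Numer. Anal.*, **24**, 407–434 (1987).
3. R. Choquet and J. Erhel, 'Newton–GMRES algorithm applied to compressible flows', *Int. J. Numer. Methods Fluids*, **23**, 177–190 (1996).
4. E. Cătinaş, 'Inexact perturbed Newton methods and applications to a class of Krylov solvers', *J. Optim. Theory Appl.*, **108**, 543–570 (2001).
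5. J. E. Dennis and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, NJ, 1983.
6. C. T. Kelley, *Iterative Methods for Linear and Nonlinear Equations*, SIAM, Philadelphia, PA, 1995.
7. O. P. Ferreira and M. L. N. Gonçalves, 'Local convergence analysis of inexact Newton-like methods under majorant condition', arXiv:0807.3903 (2008).
8. C. C. Kjelgaard Mikkelsen, L. López-Villellas and P. García-Risueño, 'How accurate does Newton have to be?', arXiv:2303.17911 (2023).
9. J. B. Rawlings, D. Q. Mayne and M. M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd edn, Nob Hill, Madison, WI, 2017.
10. Y. Saad and M. H. Schultz, 'GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems', *SIAM J. Sci. Stat. Comput.*, **7**, 856–869 (1986).
11. V. Simoncini and D. B. Szyld, 'Theory of inexact Krylov subspace methods and applications to scientific computing', *SIAM J. Sci. Comput.*, **25**, 454–477 (2003).
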